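\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}[1]{\mathbf{H}^{(#1)}}
\newcommand{\hh}[1]{\mathbf{h}^{(#1)}}

\title{The Inference Gap of Dropout\\ with and without Expectation-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout trains a random network, but predictions are usually made by a deterministic network with scaled weights. Ma et al.\ (2017) bounded the resulting inference gap in terms of the gap $\delta$ and the variance $\sigma^2$ of each layer. At the critical Lipschitz constant and depth $L$, their bound is $L\delta+(L-1)\sigma$. In this work, we first determine the exact worst-case gap under their assumptions, for every depth, Lipschitz constant and dropout rate. In the critical case it equals $L\delta+\sigma\sqrt{L-1}$. We then show that for layers with monotone activations, such as ReLU, sigmoid and tanh, the assumption involving $\delta$ can be removed altogether. At dropout rate $1/2$ the critical gap is at most $\sigma\sqrt{2L-1}$, so it never grows linearly with depth. The general form of this bound is optimal up to an absolute constant in all parameters, and no bound of this kind holds for any non-monotone activation. Finally, the square-root growth is unavoidable even for ReLU networks in which every layer has gap exactly zero.
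\end{abstract}

\section{Introduction}
Dropout \citep{hinton,srivastava} is a standard way to regularize deep neural networks. During training, each unit is multiplied by a random mask. At test time one would like to average the output over all masks. This is expensive, so each mask is replaced by its mean. The replacement is exact for linear networks. For non-linear networks it causes an error, the \emph{inference gap}, and it is natural to ask how this error builds up with depth.

\citet{baldi13,baldi14} studied the replacement through normalized geometric means and estimates for individual units, and \citet{warde} examined it empirically. \citet{ma} introduced approximate \emph{expectation-linearity}. Their main theorem bounds the gap of a deep network by the gaps, variances and Lipschitz constants of its layers, and they proposed a regularizer to reduce it. Other methods with a related purpose include dropout distillation \citep{bulo}, fraternal dropout \citep{zolna} and R-Drop \citep{liang}, the last of which comes with a bound on the loss discrepancy for a linear model. \citet{melis} related the tightness of the dropout objective to the variance of the predictions.

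A second line of work treats special architectures. \citet{foong} and \citet{manita} constructed wide dropout networks with little noise, and the latter also made the deterministic mode accurate. \citet{maass} showed that the noise in the forward pass vanishes in suitably scaled large residual networks. These results do not apply to an arbitrary given network. For that setting, the theorem of \citet{ma} is, as far as we know, still the best bound available, and no matching lower bound has been given.

In this work, after recalling that theorem (\S\ref{sec:setup}), we make three contributions. First, we replace its bound by the exact worst case under the same assumptions (\S\ref{sec:general}). Second, we prove that networks with monotone activations need no expectation-linearity assumption: their gap is controlled by the layer variances alone, and these add in quadrature (\S\ref{sec:free}). This is not a cancellation of independent errors, since the gap of a ReLU unit always has the same sign. It comes from an inequality that charges the bias created by a unit to the variance of its output. Third, we show how much layerwise expectation-linearity can still gain for such networks (\S\ref{sec:both}). Each upper bound is accompanied by a lower bound that uses standard Bernoulli dropout.

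\section{Dropout Neural Networks}\label{sec:setup}
This section fixes the model and states the bound to be improved.

\subsection{Networks and Notations}
Vector norms are Euclidean. We write $\Var[U]=\E\|U-\E U\|^2$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The input $X$ and the masks $\Gamma^{(1)},\dots,\Gamma^{(L)}$ are independent, and the masks have finite second moments. Given layer maps $f_1,\dots,f_L$, put $g_l(u)=f_l(u\odot\E[\Gamma^{(l)}])$, where $\odot$ is the entrywise product. The random and the deterministic network are
\begin{equation}
\HH{l}=f_l(\HH{l-1}\odot\Gamma^{(l)}),\qquad \hh{l}=g_l(\hh{l-1}),\qquad \HH{0}=\hh{0}=X .
\end{equation}
In \emph{standard dropout} the mask entries are independent Bernoulli variables with mean $p\in(0,1)$. In that case we write $q=1-p$ and $\theta=\min(p,q)$.

\subsection{Inference Gap and Expectation-Linearity}
The inference gap is
\begin{equation}
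\Delta=\E\big\|\E[\HH{L}\mid X]-\hh{L}\big\| .
\end{equation}
\citet{ma} make the following assumptions for every layer $l$.
\begin{itemize}
\item[(L)] $f_l$ is $B$-Lipschitz, and the entries of $\E[\Gamma^{(l)}]$ lie in $[0,\gamma]$.
\item[(E)] $\E\big\|\E[\HH{l}\mid\HH{l-1}]-g_l(\HH{l-1})\big\|\le\delta$.
\item[(V)] $\E\,\Var[\HH{l}\mid X]\le\sigma^2$.
\end{itemize}
Condition (E) is approximate expectation-linearity of the layer with respect to the law of its random input, which is the form used in their proof. We state their gradient bound as a Lipschitz condition in order to include ReLU. For standard dropout we take $\gamma=p$. Throughout, $B>0$ and
\begin{equation}
a=B\gamma,\qquad G_L=\sum_{j=0}^{L-1}a^j,\qquad Q_L=\sum_{j=0}^{L-1}a^{2j}.
\end{equation}
In this notation, Theorem~3 of \citet{ma} says that (L), (E) and (V) imply
\begin{equation}\label{eq:old}
\Delta\le\delta\,G_L+\sigma\,(G_L-1).
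\end{equation}
The right side stays bounded in $L$ if $a<1$ and grows exponentially if $a>1$. We call $a=1$, where it grows linearly, the \emph{critical} case.

\section{The Exact Gap of Expectation-Linear Networks}\label{sec:general}
We begin with arbitrary layers and keep the assumptions unchanged.

\begin{theorem}\label{thm:general}
If (L), (E) and (V) hold, then
\begin{equation}\label{eq:new}
\Delta\le\delta\,G_L+\sigma\sqrt{Q_L-1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. The coefficient of $\sigma$ in \eqref{eq:old} is the $\ell_1$ norm of $(a,a^2,\dots,a^{L-1})$, while in \eqref{eq:new} it is the $\ell_2$ norm. The new bound is therefore strictly smaller whenever $L\ge3$ and $a\sigma>0$. It cannot be lowered further (proof in Appendix~\ref{app:exact}):

\begin{theorem}\label{thm:exact}
Fix $L\ge1$, $B>0$, $p\in(0,1)$, $\delta\ge0$ and $\sigma>0$. Over all input distributions and all networks with standard dropout that satisfy (L), (E) and (V),
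\[
\sup\Delta=\delta\,G_L+\sigma\sqrt{Q_L-1}.
\]
For $\delta=0$ the supremum is attained by a network whose width depends only on $p$.
\end{theorem}

In particular, the term $L\delta$ of the critical case is real for arbitrary layers. The next section shows that it disappears for the usual ones.

\section{Dropout Networks with Monotone Activations}
We now consider affine maps followed by a scalar activation, which covers fully connected and convolutional layers. Log-concave functions are nonnegative and are allowed to vanish.

\begin{definition}[Monotone Layer]\label{def:mono}
A layer $f(u)=\varphi(Wu+c)$ is \emph{$B$-monotone} if there is a function $\psi:\R\to\R$, an indefinite integral of a log-concave function, such that
\[
0\le\varphi(t)-\varphi(s)\le\psi(t)-\psi(s)\quad\text{for all }s\le t,
\]
and the map $u\mapsto\psi(Wu+c)$ is $B$-Lipschitz.
\end{definition}

Such a layer is itself $B$-Lipschitz. The definition covers two cases at once.
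\begin{itemize}
\item For ReLU, sigmoid, tanh and softplus, $\varphi'$ is log-concave and we may take $\psi=\varphi$. The layer is then $B$-monotone exactly when it is $B$-Lipschitz, so nothing is assumed beyond (L).
\item For any nondecreasing $K$-Lipschitz activation, such as leaky ReLU, we may take $\psi(t)=Kt$. The layer is $B$-monotone with $B=K\|W\|_{\op}$, the constant that \citet{ma} use for fully connected layers.
\end{itemize}
Nonincreasing activations reduce to nondecreasing ones by changing the signs of $W$ and $c$.

\subsection{A Bound without Expectation-Linearity}\label{sec:free}
Our main result drops (E). It also weakens (V) to a bound on the variance added by each layer:
\begin{itemize}
\item[(V$'$)] $\E\,\Var[\HH{l}\mid\HH{l-1}]\le\sigma^2$ for every $l$.
\end{itemize}
By the law of total variance, (V) implies (V$'$).

\begin{theorem}\label{thm:main}
Consider a network of $L$ layers, each $B$-monotone, with standard dropout. Let $C=1/\theta$ if the activations are ReLU or if $1/\theta$ is an integer, and let $C=37/\theta$ otherwise. If (V$'$) holds, then
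\begin{equation}\label{eq:main}
\Delta\le\sigma\sqrt{C\,Q_L-1}
\qquad\text{and}\qquad
\E\|\HH{L}-\hh{L}\|^2\le C\sigma^2Q_L .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} (proof in Appendix~\ref{app:main}) gives a critical gap of order $\sigma\sqrt{L/\theta}$, whatever the widths and whatever the gaps of the individual layers. Below the critical value, the depth-independent bound is of order $(1-a)^{-1/2}$, against $(1-a)^{-1}$ in \eqref{eq:old}. The second inequality in \eqref{eq:main} controls the mean of the single-sample penalty that \citet{ma} minimize in training.

The proof treats one layer at a time, so the rate may vary between layers if $\gamma$ and $C$ are taken to be the largest values that occur. The common dropout rates $0.5$, $0.25$, $0.2$ and $0.1$ all have $1/\theta$ an integer. If the last layer is instead an arbitrary $B$-Lipschitz map satisfying (E), for instance a softmax layer, then $\delta$ is paid only once: $\Delta\le\delta+\sigma\sqrt{C(Q_L-1)}$.

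The next theorem shows that ReLU networks nearly attain \eqref{eq:main} (proof in Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Fix $L\ge1$, $B>0$, $p\in(0,1)$ and $\sigma>0$. Take suprema over ReLU networks with $B$-Lipschitz layers and standard dropout.
\begin{enumerate}
\item[(a)] Under (V), $\sup\Delta\ge\sigma\sqrt{(1-\theta)Q_L/\theta}$, even if all weight matrices have $\|W\|_{\op}\le B$.
\item[(b)] Under (V$'$), $\sup\E\|\HH{L}-\hh{L}\|^2=\sigma^2Q_L/\theta$.
\item[(c)] Under (V$'$), if $p=1/2$ and $a=1$, then $\sigma\sqrt{2L-2}\le\sup\Delta\le\sigma\sqrt{2L-1}$.
\end{enumerate}
\end{theorem}

Hence, under either (V) or (V$'$), the worst-case gap of networks with monotone layers is $\Theta(\sigma\sqrt{Q_L/\theta})$, with absolute constants, for all $L$, $B$, $p$ and $\sigma$. For ReLU the upper and lower bounds differ by a factor of at most $(1-\theta)^{-1/2}\le\sqrt2$.

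Monotonicity cannot be relaxed (proof in Appendix~\ref{app:nonmono}):

\begin{proposition}\label{prop:nonmono}
Let $\varphi$ be Lipschitz and not monotone. For every $B>0$ and $p\in(0,1)$ there is a $B$-Lipschitz network with a single unit, activation $\varphi$ and standard dropout, that satisfies (V) with $\sigma=0$ and has $\Delta>0$.
\end{proposition}

Among Lipschitz activations, then, the gap admits a bound that vanishes with $\sigma$ if and only if the activation is monotone.

\subsection{On the Effect of Layerwise Expectation-Linearity}\label{sec:both}
When $\delta$ is very small, (E) is still useful. For monotone layers it gives a better constant than Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:both}
If all layers are $B$-monotone and (L), (E) and (V) hold, then for any mask distribution
\begin{equation}\label{eq:both}
\Delta\le\delta\,G_L+\sigma\sqrt{(Q_L-1)/2}.
\end{equation}
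For standard dropout with $p=1/2$, $\delta=0$ and $a\le\sqrt2$, the right side equals the supremum of $\Delta$ over ReLU networks satisfying these assumptions.
\end{theorem}

By Theorem~\ref{thm:both} (proof in Appendix~\ref{app:both}), making every layer exactly expectation-linear improves the worst critical gap at rate $1/2$ only by a constant factor at large depth. This lends support to the choice of \citet{ma} to penalize the gap at the output and not layer by layer. Table~\ref{tab} collects the bounds in this case.

\begin{table}[ht]
\centering
\caption{Worst-case inference gap for $a=1$ and $p=1/2$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Layers & Assumptions & Upper bound & Lower bound\\
\midrule
arbitrary \citep{ma} & (E), (V) & $L\delta+(L-1)\sigma$ & none\\
arbitrary & (E), (V) & $L\delta+\sigma\sqrt{L-1}$ & the same\\
monotone & (V) & $\sigma\sqrt{2L-1}$ & $\sigma\sqrt{L}$\\
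monotone & (V$'$) & $\sigma\sqrt{2L-1}$ & $\sigma\sqrt{2L-2}$\\
monotone & (E) with $\delta=0$, (V) & $\sigma\sqrt{(L-1)/2}$ & the same\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We have found the exact worst-case inference gap under the assumptions of \citet{ma}. We have also shown that monotone activations make their expectation-linearity assumption unnecessary and turn linear growth in depth into square-root growth. The best constant in the gap bound of Theorem~\ref{thm:main} remains open within the factors stated above, and the number $37$ has not been optimized. All of our results concern the worst case. How close trained networks come to it is a question for future work.

\newpage
\appendix
\section*{Appendix}
The proofs use the following functions of the input $X$:
\begin{align*}
b_l&=\big\|\E[\HH{l}\mid X]-\hh{l}\big\|, &
d_l&=\E\Big[\big\|\E[\HH{l}\mid\HH{l-1}]-g_l(\HH{l-1})\big\|\;\Big|\;X\Big],\\
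v_l&=\Var[\HH{l}\mid X], &
w_l&=\E\big[\Var[\HH{l}\mid\HH{l-1}]\;\big|\;X\big],
\end{align*}
and $e_l=\E[\|\HH{l}-\hh{l}\|^2\mid X]=b_l^2+v_l$. We have $b_0=v_0=0$, $w_l\le v_l$ and $\Delta=\E b_L$.

\section{The Exact Gap of Expectation-Linear Networks}
\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{lemma}\label{lem:rec}
Assume (E) and (V). Let $\lambda>0$, and suppose that for every $l$
\begin{equation}\label{eq:step}
\big\|\E[g_l(\HH{l-1})\mid X]-\hh{l}\big\|^2\le a^2(b_{l-1}^2+\lambda v_{l-1}).
\end{equation}
Then $\Delta\le\delta G_L+\sigma\sqrt{\lambda(Q_L-1)}$.
\end{lemma}
\begin{proof}
The triangle inequality and \eqref{eq:step} give
\begin{equation}\label{eq:rec}
b_l\le d_l+a\sqrt{b_{l-1}^2+\lambda v_{l-1}} .
\end{equation}
Define $D_0=R_0=0$, $D_l=aD_{l-1}+d_l$ and $R_l=a^2(R_{l-1}+\lambda v_{l-1})$. The triangle inequality in $\R^2$ gives
\[
\sqrt{(D+\sqrt R)^2+\lambda v}\le D+\sqrt{R+\lambda v}\qquad(D,R,v\ge0).
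\]
So $b_l\le D_l+\sqrt{R_l}$ by induction. Finally, $\E D_L\le\delta G_L$ and $\E\sqrt{R_L}\le\sqrt{\E R_L}\le\sigma\sqrt{\lambda(Q_L-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By (L), $g_l$ is $a$-Lipschitz. By Jensen's inequality, the left side of \eqref{eq:step} is at most $a^2e_{l-1}=a^2(b_{l-1}^2+v_{l-1})$. Apply Lemma~\ref{lem:rec} with $\lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
We build one network for each term of \eqref{eq:new} and run the two side by side.

\textbf{The variance term.} Choose $k$ with $\max(p,q)^k\le1/2$, and let $\pi_\omega$ be the probability of the mask $\omega\in\{0,1\}^k$. The $\pi_\omega$ sum to $1$ and none exceeds $1/2$, so they are the side lengths of a closed, possibly degenerate, planar polygon. That is, there are unit vectors $\zeta_\omega\in\R^2$ with $\sum_\omega\pi_\omega\zeta_\omega=0$.

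Let $\beta_0=\rho_0=0$, and for $l\ge1$ let $\beta_l=a\rho_{l-1}$ and $\rho_l=(\beta_l^2+\sigma^2)^{1/2}$. States are triples $u=(u_1,u_2,u_3)\in\R\times\R^2\times\R^k$. Put $z_l=(\beta_l,0,M\one)$, take the fixed input $z_0$, and define
\[
f_l(u)=\Big(B\big(p\rho_{l-1}-\|u-pz_{l-1}\|\big)_+,\ \ \sum_\omega\big(\sigma-B\|u_3-M\omega\|\big)_+\zeta_\omega,\ \ M\one\Big).
\]
Take $M$ so large that the sets $\{\|u_3-pM\one\|\le p\max_{l\le L}\rho_l\}$ and $\{\|u_3-M\omega\|\le\sigma/B\}$, $\omega\in\{0,1\}^k$, are pairwise disjoint. Then $f_l$ is a constant plus a finite sum of $B$-Lipschitz maps with disjoint closed supports, so it is $B$-Lipschitz.

Direct evaluation gives $f_l(pz_{l-1})=z_l$, so $\hh{l}=z_l$. It also gives $\HH{l}=(0,\sigma\zeta_\omega,M\one)$ for $l\ge1$, where $\omega$ is the part of $\Gamma^{(l)}$ acting on the third block. Hence $v_l=\sigma^2$ for $l\geq1$, and $\|\HH{l}-z_l\|=\rho_l$ for every $l\ge0$ and every mask. The last identity implies
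\[
f_l(p\HH{l-1})=(0,0,M\one)=\E[\HH{l}\mid\HH{l-1}],
\]
so $d_l=0$. The gap is $\beta_L=\sigma\sqrt{Q_L-1}$ and the width is $k+3$. This settles the case $\delta=0$.

\textbf{The layer-gap term.} Let $0<\delta'<\delta$, $0<B'<B$ and $\varepsilon\in(0,1)$. For a large integer $n$ put $M_l=n^{L+1-l}$. States are pairs $(y,F)\in\R\times\R^n$. The input is $(0,M_0\one)$ with probability $\varepsilon$, and $(0,0)$ otherwise. Define
\[
f_l(y,F)=\bigg(B'y+\frac{\delta'}{\varepsilon}\Big(1-\frac{|F_1-pM_{l-1}|}{\theta M_{l-1}}\Big)_+,\ \ M_l\min\Big\{1,\frac{\|F\|}{pM_{l-1}}\Big\}\one\bigg).
\]
Its Lipschitz constant is at most $B'+\delta'/(\varepsilon\theta n)+1/(p\sqrt n)$, which is below $B$ for large $n$.

On the zero input, both the random and the deterministic network stay at zero. On the other input, the random state is $(0,M_l\one)$ until some layer drops all $n$ entries of $F$, and it is zero from then on. That event has probability $q^n$ in each layer. Therefore, as $n\to\infty$,
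\[
v_l\le Lq^n\,nM_l^2\to0,\qquad \E d_l\le\delta'+q^n\sqrt n\,M_l\to\delta' .
\]
On the nonzero input the deterministic state is $(y_l,M_l\one)$, with $y_l=B'p\,y_{l-1}+\delta'/\varepsilon$. So on this input $b_L\ge(\delta'/\varepsilon)\sum_{j<L}(B'p)^j$.

\textbf{Combination.} Run the two networks on disjoint coordinates, the first with $0<\sigma'<\sigma$ in place of $\sigma$. For large $n$ the result satisfies (L), (E) and (V). Using the first network on the common input and the second on the rare input,
\[
\Delta\ge(1-\varepsilon)\,\sigma'\sqrt{Q_L-1}+\delta'\sum_{j<L}(B'p)^j .
\]
Let $\varepsilon\to0$ and $(B',\delta',\sigma')\to(B,\delta,\sigma)$. Theorem~\ref{thm:general} gives the reverse inequality.
\end{proof}

For $\delta>0$ the supremum is unchanged if the layers must be smooth and (E) must be strict. Indeed, the construction leaves slack in (E) and (V), and convolution with a narrow smooth kernel preserves (L) while changing each layer uniformly little.

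\section{Upper Bounds for Monotone Activations}
\subsection{Inequalities for a Single Unit}
In this subsection $Z=\sum_ic_i(\Gamma_i-p)$ is a finite sum with real coefficients and independent Bernoulli$(p)$ variables $\Gamma_i$, and $V=\E Z^2$. Note that $-Z$ has the same form. The first lemma is proved by Lindeberg's replacement method.

\begin{lemma}\label{lem:skew}
$\E Z_-^2\le(1-\theta)V$.
\end{lemma}
\begin{proof}
Let $F(x)=x|x|$, so that $F'$ is Lipschitz and $|F''|=2$ almost everywhere. Let $\xi=c(\Gamma_1-p)$ with $c>0$. Taylor's formula with integral remainder gives, for every $s$,
\[
\E F(s+\xi)-F(s)=\int_\R F''(s+x)K(x)\,dx,
\]
where for $x>0$
\[
K(x)=\E(\xi-x)_+=(pqc-px)_+,\qquad K(-x)=\E(-\xi-x)_+=(pqc-qx)_+ .
\]
The kernel for $-\xi$ is $x\mapsto K(-x)$. On $x>0$ the difference $K(x)-K(-x)$ has constant sign, and its integral is $pqc^2(q-p)/2$. Hence $\int_\R|K(x)-K(-x)|\,dx=(1-2\theta)\E\xi^2$, and
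\[
|\E F(s+\xi)-\E F(s-\xi)|\le2(1-2\theta)\,\E\xi^2 .
\]
By symmetry this holds for $c<0$ too. Now reverse the signs of the summands of $Z$ one at a time, conditioning on the others. We obtain $|\E F(Z)-\E F(-Z)|\le2(1-2\theta)V$, that is, $|\E F(Z)|\le(1-2\theta)V$. The lemma follows from $2\E Z_-^2=V-\E F(Z)$.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $U:\R\to[0,\infty)$ be continuous, monotone and log-concave, and let $u$ be a function with $0\le u\le U$. Then
\begin{equation}\label{eq:unit}
\E[u(Z)^2]\le U(0)^2+C\,\Var[u(Z)]
\end{equation}
holds (i) with $C=1/\theta$ if $1/\theta$ is an integer, (ii) with $C=1/\theta$ if $u(z)=U(z)=(\mu+z)_+$ for some $\mu\in\R$, and (iii) with $C=37/\theta$ in all cases.
\end{lemma}
\begin{proof}
We may assume $V>0$. Write $u$ for $u(Z)$, and put $m=\E u$ and $s^2=\Var[u]$.

\textbf{Part (i).} Let $k=1/\theta$. We use the inequality of \citet{kober}: for $x_1,\dots,x_k\ge0$ with average $\bar x$,
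\begin{equation}\label{eq:kober}
\frac1k\sum_jx_j^2-\Big(\prod_jx_j\Big)^{2/k}\le\frac1k\sum_{i<j}(x_i-x_j)^2=\sum_j(x_j-\bar x)^2 .
\end{equation}
We combine it with a partition argument familiar from the divisible case of the Manickam--Mikl\'os--Singhi problem \citep{ms}. Fix a value in $\{0,1\}$ that $\Gamma_1$ takes with probability $\theta$. Draw independent uniform labels $I_i\in\{1,\dots,k\}$, and let $\Gamma_i^j\in\{0,1\}$ take that value exactly when $I_i=j$. Each $Z^j=\sum_ic_i(\Gamma_i^j-p)$ has the law of $Z$, and $\sum_jZ^j=0$. For $x_j=u(Z^j)$, log-concavity gives $(\prod_jx_j)^{1/k}\le U(0)$. Also $\sum_j(x_j-\bar x)^2\le\sum_j(x_j-m)^2$. Taking expectations in \eqref{eq:kober} yields $\E u^2-U(0)^2\le ks^2$.

\textbf{Part (ii).} Here \eqref{eq:unit} is equivalent to
\begin{equation}\label{eq:relu}
m^2\le(1-\theta)\,\E u^2+\theta\mu_+^2 .
\end{equation}
Suppose first that $\mu\ge0$. If $\Pr(\mu+Z\le0)\ge\theta$, the Cauchy--Schwarz inequality gives $m^2\le(1-\theta)\E u^2$. Otherwise let $n=(\mu+Z)_-$. Then Cauchy--Schwarz gives $(\E n)^2\le\theta\,\E n^2$. Since $Z_-=n+\mu$ whenever $n>0$, Lemma~\ref{lem:skew} gives
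\[
\E n^2+2\mu\,\E n\le\E Z_-^2\le(1-\theta)V .
\]
Using $m=\mu+\E n$ and $\E u^2=\mu^2+V-\E n^2$, we conclude that
\[
m^2=\mu^2+2\mu\,\E n+(\E n)^2\le\mu^2+(1-\theta)(V-\E n^2)=\theta\mu^2+(1-\theta)\E u^2 .
\]
For $\mu<0$, put $m_j(t)=\E(Z-t)_+^j$. On the interval where $m_2>0$, the ratio $m_1^2/m_2$ is locally Lipschitz. Its derivative is, almost everywhere,
\[
\frac{2m_1}{m_2^2}\big(m_1^2-m_2\Pr(Z>t)\big)\le0 .
\]
The ratio is at most $1-\theta$ at $t=0$ by the case $\mu=0$, so the same holds at $t=-\mu$. If $m_2(-\mu)=0$ there is nothing to prove. This establishes \eqref{eq:relu}.

\textbf{Part (iii).} Replacing $Z$ by $-Z$ if necessary, assume that $U$ is nondecreasing. We start with the standard fourth moment argument. We have
\[
\E Z^4=3V^2+pq(1-6pq)\sum_ic_i^4\le\max\Big\{3,\frac1{pq}-3\Big\}V^2\le\frac{3V^2}{2\theta}.
\]
H\"older's inequality gives $(\E|Z|)^2\ge V^3/\E Z^4$, and $\E Z_-=\E|Z|/2$. With $\eta=\theta/6$ it follows that
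\begin{equation}\label{eq:small}
(\E Z_-)^2\ge\eta V,\qquad\Pr(Z<0)\ge(\E Z_-)^2/V\ge\eta .
\end{equation}

Let $J=m-U(0)$. If $J\le0$, then \eqref{eq:unit} holds with $C=1$, so assume $J>0$. On $\{Z<0\}$ we have $m-u\ge J$, whence
\begin{equation}\label{eq:J}
J^2\le s^2/\eta .
\end{equation}
If $U(0)=0$, then $\E u^2=s^2+J^2$ and we are done. Otherwise rescale $u$ and $U$ so that $U(0)=1$. A supporting line of $\log U$ at $0$ gives $U(z)\le e^{\lambda z}$ with $\lambda\ge0$, and $\lambda>0$ because $J>0$. Put $Y=\lambda Z$ and $\tau^2=\E Y^2$. We claim that
\[
u-1\le Y+\tfrac12(u-1)^2+\tfrac12Y^2 .
\]
If $u\ge1$, use $u-1-\frac12(u-1)^2\le\log u\le Y$. If $Y<0$, use $u-1\le e^Y-1\le Y+\frac12Y^2$. In the remaining case the left side is negative and the right side is not. Taking expectations gives $2J\le s^2+J^2+\tau^2$. Since also $2J\le J^2+1$,
\begin{equation}\label{eq:2J}
2J\le s^2+J^2+\min(\tau,1)^2 .
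\end{equation}

On $\{Y<0\}$ we have $m-u\ge1-e^{-Y_-}\ge Y_-/(1+Y_-)$. By \eqref{eq:small} and Cauchy--Schwarz,
\[
\sqrt\eta\,\tau\le\E Y_-\le\E\big[|m-u|\,(1+Y_-)\big]\le s(1+\tau).
\]
Hence $\min(\tau,1)\le2\tau/(1+\tau)\le2s/\sqrt\eta$. Together with \eqref{eq:J} and \eqref{eq:2J}, this gives
\[
\E u^2-1=s^2+J^2+2J\le(2+6/\eta)s^2=(2+36/\theta)s^2\le37s^2/\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:envelope}
Let $\varphi$ and $\psi$ be as in Definition~\ref{def:mono}, and let $t_0\in\R$. The functions $U_\pm(t)=(\psi(t)-\psi(t_0))_\pm$ are continuous, monotone and log-concave, and $(\varphi(t)-\varphi(t_0))_\pm\le U_\pm(t)$.
\end{lemma}
\begin{proof}
Only log-concavity needs an argument. We have $U_+(t)=\int\one\{t_0\le x\le t\}\,\psi'(x)\,dx$, and the integrand is log-concave in $(t,x)$. Marginals of log-concave functions are log-concave \citep{prekopa}. For $U_-$ use $\one\{t\le x\le t_0\}$.
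\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix a layer $f_l(u)=\varphi(Wu+c)$ and condition on $X$ and $\HH{l-1}$. For its $i$th unit put
\[
t_0=(pW\hh{l-1}+c)_i,\qquad\mu=(pW\HH{l-1}+c)_i,\qquad Z=\sum_jW_{ij}\HH{l-1}_j(\Gamma^{(l)}_j-p).
\]
The random output of the unit is $y=\varphi(\mu+Z)$, and its deterministic output is $r=\varphi(t_0)$. We claim that
\begin{equation}\label{eq:coord}
(\E y-r)^2\le(\psi(\mu)-\psi(t_0))^2+(C-1)\Var[y].
\end{equation}
Let $\pm$ be $+$ if $\E y\ge r$, and $-$ otherwise. Put $u(z)=(\varphi(\mu+z)-r)_\pm$ and $U(z)=U_\pm(\mu+z)$. By Lemma~\ref{lem:envelope}, these satisfy the assumptions of Lemma~\ref{lem:unit}. We have $|\E y-r|\le\E u(Z)$. Also $\Var[u(Z)]\le\Var[y]$, because $u(Z)$ is a $1$-Lipschitz function of $y$. Subtracting $\Var[u(Z)]$ from both sides of \eqref{eq:unit} now gives \eqref{eq:coord} with the constants of parts (i) and (iii).

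For ReLU we may take $\psi=\varphi$, and $r\ge0$. If $\E y\ge r$, then $u(z)=U(z)=(\mu-r+z)_+$ and part (ii) applies. If $\E y<r$, convexity gives $\varphi(\mu)\le\E y<r$, and \eqref{eq:coord} is immediate. So \eqref{eq:coord} holds for ReLU with $C=1/\theta$ at every rate.

Add $\Var[y]$ to both sides of \eqref{eq:coord} and sum over the units. Since $u\mapsto\psi(Wu+c)$ is $B$-Lipschitz,
\[
\E\big[\|\HH{l}-\hh{l}\|^2\mid X,\HH{l-1}\big]\le a^2\|\HH{l-1}-\hh{l-1}\|^2+C\,\Var[\HH{l}\mid\HH{l-1}].
\]
Thus $e_l\le a^2e_{l-1}+Cw_l$, and so
\[
e_L\le C\sum_{l=1}^La^{2(L-l)}w_l,\qquad
b_L^2\le e_L-w_L\le C\sum_{l=1}^{L-1}a^{2(L-l)}w_l+(C-1)w_L .
\]
Averaging over $X$, with $\E w_l\le\sigma^2$ and $\Delta^2\le\E b_L^2$, proves \eqref{eq:main}.

If the last layer is only $B$-Lipschitz and satisfies (E), then \eqref{eq:rec} with $\lambda=1$ gives $\Delta\le\delta+a\sqrt{\E e_{L-1}}\le\delta+\sigma\sqrt{C(Q_L-1)}$, as stated after the theorem.
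\end{proof}

\section{Sharpness for Monotone Activations}
\subsection{Two Constructions}
A \emph{skeleton} is a ReLU network with a fixed input whose units are marked \emph{noisy} or \emph{quiet}. Noisy units receive Bernoulli$(p)$ masks, and quiet units are multiplied by the constant $p$. The quantities $b_l,v_l,w_l,e_l$ are defined as before. Quiet units can be simulated by replication, a device also used by \citet{foong} and \citet{manita}. We need a version that preserves norms.

\begin{lemma}\label{lem:wide}
For every skeleton there is a sequence of ReLU networks with standard dropout whose $b_l,v_l,w_l,e_l$ converge to those of the skeleton. The Lipschitz constants of their layers and the operator norms of their weights are no larger than in the skeleton.
\end{lemma}
\begin{proof}
Let $P_l$ be the linear isometry that keeps each noisy coordinate of layer $l$ and replaces each quiet coordinate $y$ by $N$ copies of $y/\sqrt N$. It commutes with ReLU. Use the input $P_0X$ and the layers
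\[
u\mapsto P_lf_l(P_{l-1}^Tu)=(P_lW_lP_{l-1}^Tu+P_lc_l)_+ .
\]
Neither Lipschitz constants nor operator norms increase. Up to the isometries, this network is the skeleton with each quiet multiplier $p$ replaced by an independent average of $N$ Bernoulli variables. These averages lie in $[0,1]$ and tend to $p$ in probability as $N\to\infty$. The activations are bounded continuous functions of the multipliers, so $b_l$, $v_l$ and $e_l$ converge. So does $w_l$, which is half the mean squared distance between the outputs of layer $l$ under two independent copies of its mask.
\end{proof}

\paragraph{The folding skeleton.}
Let $p=1/2$ and $s_1,\dots,s_L\ge0$. Each layer has one noisy unit with constant value $M$, produced by a bias, and the input consists of this unit alone. All other units are quiet and are grouped into pairs and singletons. In terms of the masked values it receives, layer $l$ acts as follows.
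\begin{itemize}
\item A singleton $y$ becomes the singleton $(By)_+$.
\item A pair $(y,y')$ becomes the singleton $(B(y+y')/\sqrt2)_+$ and the pair $(t_+,t_-)$, where $t=B(y-y')/\sqrt2$.
\item The masked constant $z$ creates a new pair. In \emph{type I} this is $\sqrt2s_l\big((z/M)_+,(1-z/M)_+\big)$. In \emph{type II} it is $\sqrt2s_l\big((2z/M-1)_+,(1-2z/M)_+\big)$.
\end{itemize}
The map $t\mapsto(t_+,t_-)$ is the concatenated ReLU of \citet{shang}. It is $1$-Lipschitz and preserves the distance to $0$. The three operations act on disjoint coordinates, so each layer is $B$-Lipschitz when $M$ is large.

In both types, a new pair has the random value $\sqrt2s_l(\xi,1-\xi)$, where $\xi$ is a fair bit, and its variance is $s_l^2$. Every later layer multiplies the random value of the pair by $a/\sqrt2$. The singletons do not depend on the bits. Hence
\begin{equation}\label{eq:foldv}
w_l=s_l^2,\qquad v_l=\tfrac12a^2v_{l-1}+s_l^2 .
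\end{equation}
In the deterministic network the two entries of every pair are equal, so $t=0$ there. Consequently the first two operations multiply the distance between the random and the deterministic state by exactly $a$. The deterministic value of a new pair is its mean in type I, and $(0,0)$ in type II. Therefore
\begin{equation}\label{eq:folde}
e_l=a^2e_{l-1}+s_l^2\quad\text{(type I)},\qquad e_l=a^2e_{l-1}+2s_l^2\quad\text{(type II)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The upper bounds in (b) and (c) are Theorem~\ref{thm:main}. For the lower bounds fix $0<s<\sigma$. By Lemma~\ref{lem:wide}, it is enough to give skeletons that satisfy the variance condition strictly and reach the claimed values with $s$ in place of $\sigma$. We then let $s\to\sigma$.

\textbf{Part (a).} Each layer has $R$ noisy units with constant value $M$, $R$ quiet \emph{sources} and one quiet \emph{carrier}. The input consists of the constant units. The $i$th source computes $(\pm B(z_i-pM))_+$ from the $i$th masked constant $z_i$, with sign $+$ if $p\ge1/2$ and $-$ otherwise. It equals $BM\theta$ with probability $1-\theta$, and $0$ otherwise. Its deterministic value is $0$. Choose $M$ so that the sources of one layer have total variance $s^2$. Their mean vector then has norm $m=s\sqrt{(1-\theta)/\theta}$. Let $A_l$ be $R^{-1/2}$ times the sum of the sources in layer $l$, so that $\E A_l=m$ and $\Var[A_l]=s^2/R$.

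Define the carriers by $T_1=0$ and
\[
T_{l+1}=a\,\frac{(\E T_l)\,T_l+mA_l}{\beta_l},\qquad\beta_l=\sqrt{(\E T_l)^2+m^2}.
\]
The carrier is a ReLU unit with zero bias and a nonnegative weight vector of norm $B$. The weight matrix consists of this row and the block $\pm BI$, on disjoint rows and columns, so its operator norm is $B$. The deterministic carriers are $0$, hence $b_l=\beta_l$. Since $\E T_{l+1}=a\beta_l$, we have $\beta_{l+1}^2=a^2\beta_l^2+m^2$, and thus $b_L^2=m^2Q_L$. Finally, $\Var[T_{l+1}]\le a^2(\Var[T_l]+s^2/R)$. So $v_l=s^2+O(1/R)<\sigma^2$ for large $R$.

\textbf{Part (b).} Take $R=1$ in the previous construction and omit the carrier. Instead, let every layer pass on each earlier source through its own quiet unit $y\mapsto(By)_+$. Then $w_l=s^2$. A new source has second moment $m^2+s^2=s^2/\theta$ and deterministic value $0$. Hence $e_L=s^2Q_L/\theta$.

\textbf{Part (c).} Take the folding skeleton of type II with all $s_l=s$. For $a=1$, \eqref{eq:foldv} and \eqref{eq:folde} give $w_l=s^2$, $v_L<2s^2$ and $e_L=2Ls^2$. So $b_L^2\ge(2L-2)s^2$.
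\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonmono}}\label{app:nonmono}
\begin{proof}
Since $\varphi$ is not monotone, there are $t_1<t_2<t_3$ such that $\varphi(t_2)$ is strictly above, or strictly below, both $\varphi(t_1)$ and $\varphi(t_3)$. The two cases are symmetric, so assume the first. Choose a level $\lambda$ strictly between $\max\{\varphi(t_1),\varphi(t_3)\}$ and $\varphi(t_2)$. Let $(\alpha,\beta)$ be the component of $\{\varphi>\lambda\}$ that contains $t_2$. Then $\varphi(\alpha)=\varphi(\beta)=\lambda$.

Take $f(u)=\varphi(\alpha+wu)$, with $w>0$ so small that $w\,\mathrm{Lip}(\varphi)\le B$, and the input $(\beta-\alpha)/w$. Both masks give the output $\lambda$. The deterministic output is $\varphi(\alpha+p(\beta-\alpha))>\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:both}}\label{app:both}
\begin{proof}
\textbf{Upper bound.} For all $t,t',t_0\in\R$,
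\begin{equation}\label{eq:mid}
\big(\varphi(t)-\varphi(t_0)\big)\big(\varphi(t')-\varphi(t_0)\big)\le\Big(\psi\big(\tfrac{t+t'}2\big)-\psi(t_0)\Big)^2 .
\end{equation}
Indeed, if the left side is positive, its factors have a common sign $\pm$. By Lemma~\ref{lem:envelope} it is then at most $U_\pm(t)U_\pm(t')\le U_\pm(\frac{t+t'}2)^2$.

Condition on $X$. Let $H$ and $H'$ be independent copies of $\HH{l-1}$, and let $h=\hh{l-1}$. The map $\bar g(u)=\psi(W(u\odot\E[\Gamma^{(l)}])+c)$ is $a$-Lipschitz. Summing \eqref{eq:mid} over the units gives
\begin{align*}
\|\E g_l(H)-g_l(h)\|^2&=\E\big\langle g_l(H)-g_l(h),\,g_l(H')-g_l(h)\big\rangle\\
&\le\E\big\|\bar g\big(\tfrac{H+H'}2\big)-\bar g(h)\big\|^2\le a^2\big(b_{l-1}^2+\tfrac12v_{l-1}\big).
\end{align*}
Lemma~\ref{lem:rec} with $\lambda=1/2$ yields \eqref{eq:both}.

\textbf{Lower bound.} The case $\sigma=0$ is trivial, so let $0<s<\sigma$. Take the folding skeleton of type I with $s_1=s$ and $s_l^2=(1-a^2/2)s^2$ for $l\ge2$. This is possible because $a\le\sqrt2$. By \eqref{eq:foldv}, $v_l=s^2$ for all $l\ge1$. Subtracting \eqref{eq:foldv} from \eqref{eq:folde} gives $b_l^2=a^2(b_{l-1}^2+v_{l-1}/2)$, so $b_L^2=s^2(Q_L-1)/2$.

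The networks of Lemma~\ref{lem:wide} satisfy (V) for large $N$, and their gaps tend to this value of $b_L$. They also satisfy (E) with $\delta=0$, for every $N$. To see this, note that in every realization all activations are nonnegative, and at most one member of each pair is nonzero. So, for fixed $\HH{l-1}$, each pre-activation of layer $l$ is either nonnegative for all masks with entries in $[0,1]$, or nonpositive for all of them. The layer is therefore affine in its mask on that cube, and $\E[\HH{l}\mid\HH{l-1}]=g_l(\HH{l-1})$. Letting $s\to\sigma$ completes the proof.
\end{proof}

\end{document}
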